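# Generic Identifiability and Prediction Intervals for Deep Neural Networks With Analytic Activations

Claude

*Autonomous unpublished manuscript*

The usual confidence intervals for a neural network rest on two facts: the network function determines the weights up to known symmetries, and the information matrix is nonsingular. Hwang and Ding (1997) established both for one hidden layer, under linear independence conditions on the activation. For deep networks both are known for the hyperbolic tangent. We prove them for Lebesgue almost every weight vector of a fully connected network of any depth with at least two neurons in each hidden layer. The activation may be any real-analytic function on the line that is neither algebraic nor an exponential polynomial. This includes the probit, the arctangent and every other nonalgebraic analytic sigmoid, as well as softplus, SiLU and GELU. Under standard sampling assumptions, with normal errors for prediction, least squares confidence and prediction intervals are then asymptotically valid at almost every weight vector.

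KEY WORDS: Deep network; Information matrix; Linear disjointness; Nonlinear regression.

## 1. INTRODUCTION

A feedforward network transforms an input $x\in\mathbb R^d$ through $L\ge1$ hidden layers, of widths $k_1,\dots,k_L$. Put $k_0=d$ and $h_{0j}=x_j$. Given an activation $f$, neuron $i$ of layer $\ell$ has input and output

$$z_{\ell i}=\beta_{\ell i0}+\sum_{j=1}^{k_{\ell-1}}\beta_{\ell ij}h_{\ell-1,j},\qquad h_{\ell i}=f(z_{\ell i}).$$

The network computes

$$g_\theta(x)=\alpha_0+\sum_{i=1}^{k_L}\alpha_ih_{Li}(x),\tag{1}$$

where $\theta\in\mathbb R^p$ lists all the $\alpha$'s and $\beta$'s. The classical activations are the symmetric sigmoids, for which

$$f(-\infty)=0,\qquad f(+\infty)=1,\qquad f(t)+f(-t)=1.\tag{2}$$

We observe $n$ independent copies of $(x,Y)$, where

$$Y=g_\theta(x)+\varepsilon\tag{3}$$

and $\varepsilon$ has mean zero and is independent of $x$. The goal is an interval for $g_\theta(x_{n+1})$ or for $Y_{n+1}$.

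Hwang and Ding (1997, Theorem 2.3) treated $L=1$. Assuming linear independence of certain families built from dilates and translates of $f$ and $f'$, they showed that an irreducible parameter is identifiable up to permutations and sign changes, and that its information matrix is nonsingular. Their intervals follow from this theorem. Related results for one hidden layer are due to Sussmann (1992), Albertini, Sontag, and Maillot (1993), Kůrková and Kainen (1994), and Fukumizu (1996).

For deep networks, the closest results use the poles of a particular activation. Fefferman (1994) identified generic tanh networks. Vlačić and Bölcskei (2021, 2022) treated all regular tanh networks and a specially constructed family of sigmoids. Grohs and Trödler (2026) proved that the parameter derivatives of a regular tanh network are linearly independent. They list softplus, the Gaussian, GELU and SiLU among the activations to which their sampling theory would apply once full rank and identifiability are verified.

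Other work takes the activation itself to be generic (Zhang 2024; Vanelli and Hendrickx 2024), which does not decide the question for a given $f$. Polynomial and ReLU networks have their own theories (Kohn, Marchetti, Massarenti, and Mella 2026; Grillo and Montúfar 2026).

We obtain both conclusions of Hwang and Ding's theorem at every depth, for a given analytic activation, without their independence conditions and without assumptions on poles. In exchange, the conclusions hold at almost every parameter rather than at every irreducible one. In this generality irreducibility is not sufficient.

Section 2 states the identification theorem, and Section 3 gives the intervals. Section 4 contains examples and describes the limits of the results. The main proofs are in the Appendix.

## 2. IDENTIFICATION OF PARAMETERS

A function $f$ is *algebraic* if $Q(t,f(t))\equiv0$ for a nonzero polynomial $Q$. It is an *exponential polynomial* if it is a finite sum of terms $ct^me^{at}$, with $a,c\in\mathbb C$ and integers $m\ge0$.

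**Definition 2.1.** An activation $f:\mathbb R\to\mathbb R$ is *admissible* if it is real analytic, is not algebraic, and is not an exponential polynomial.

Call $t\mapsto at+b$, with $a\ne0$, a *symmetry* of $f$ if $f(at+b)=cf(t)+e$ for some constants $c\neq0$ and $e$. Two operations on $\theta$ preserve $g_\theta$.

i. Relabel the neurons of one hidden layer.

ii. Replace the input $z$ of a neuron by $az+b$, for a symmetry of $f$. Divide its outgoing weights by $c$, and adjust the next biases to absorb $e$.

These operations generate a group $\Gamma$ of invertible affine maps of $\mathbb R^p$.

For admissible $f$ this group is countable. Indeed, if $|a|\ne1$, then comparing Taylor coefficients at the fixed point of $at+b$ shows that $f$ is a polynomial. So $a=\pm1$. The translation symmetries form a closed subgroup of $\mathbb R$. It is proper, because $f'$ is not an exponential, and so it is countable. The symmetries with $a=-1$ form at most one further coset.

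We require the following of the inputs. It holds whenever the support of $x$ has positive Lebesgue measure.

**Condition D.** No nonzero real-analytic function on $\mathbb R^d$ vanishes at $x$ almost surely.

**Theorem 2.2.** *Let $f$ be admissible, $d\ge1$, $L\ge1$, and $k_1,\dots,k_L\ge2$. There is a Lebesgue null set $\mathcal N\subset\mathbb R^p$, depending only on $f$ and the architecture, such that the following hold for every $\theta\notin\mathcal N$ and every input distribution satisfying Condition D.*

*(a) If $\tilde\theta$ is any point of $\mathbb R^p$ with $g_{\tilde\theta}(x)=g_\theta(x)$ almost surely, then $\tilde\theta\in\Gamma\theta$.*

*(b) The $p$ functions $\partial g_\theta/\partial\theta_j$ are linearly independent. Hence*

$$\Sigma(\theta)=E\{\nabla_\theta g_\theta(x)\nabla_\theta g_\theta(x)^\top\}$$

*is positive definite whenever it is finite.*

The competitor $\tilde\theta$ in (a) is unrestricted. It may be reducible or have arbitrarily large weights.

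**Corollary 2.3.** *Let $f$ be real analytic and nonalgebraic, and let it satisfy (2). If all hidden widths are at least two, then almost every $\theta$ is determined by $g_\theta$ up to the $\prod_\ell 2^{k_\ell}k_\ell!$ permutations and sign changes. For such $\theta$, no architecture obtained by narrowing hidden layers can represent $g_\theta$.*

*Proof.* A bounded exponential polynomial is almost periodic and cannot satisfy (2), so $f$ is admissible. For a translation symmetry, the limits in (2) force $c=1$ and $e=0$, and then $b=0$. The only symmetries are therefore $t\mapsto\pm t$. A narrower network is a point of $\mathbb R^p$ with a zero connection weight. Almost every $\theta$ has no such weight, and $\Gamma$ preserves this property. ∎

The proof of Theorem 2.2 has two parts. Making one neuron very steep shows that, at almost every $\theta$, the neurons obey only those algebraic relations that come from $f$ itself. We then show that a local reparametrization preserving $g_\theta$ must preserve the directions in which only the output weights move. This exposes the last hidden layer and permits induction on depth.

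Transferring independence from special to generic cases by analyticity is a standard device, used for example by Zhang (2024). Deducing generic uniqueness from infinitesimal information is familiar from secant varieties (Chiantini and Ciliberto 2002).

## 3. CONFIDENCE INTERVALS AND PREDICTION INTERVALS

Let $\hat\theta$ be a measurable least squares estimator over a compact set $\Theta\subset\mathbb R^p$. Let $\hat\sigma^2$ be the residual sum of squares divided by $n-p$, and put

$$S_n(x)=\nabla g_{\hat\theta}(x)^\top\Big\{\sum_{i=1}^n\nabla g_{\hat\theta}(x_i)\nabla g_{\hat\theta}(x_i)^\top\Big\}^{-1}\nabla g_{\hat\theta}(x).$$

Gradients are with respect to $\theta$, and $S_n=\infty$ if the matrix is singular. With $\zeta$ the $1-\delta/2$ standard normal quantile, consider the intervals

$$g_{\hat\theta}(x)\pm\zeta\hat\sigma\sqrt{S_n(x)},\tag{4}$$

$$g_{\hat\theta}(x)\pm\zeta\hat\sigma\sqrt{1+S_n(x)}.\tag{5}$$

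**Theorem 3.1.** *Assume model (3) and the hypotheses of Theorem 2.2, including Condition D. Let the true parameter $\theta_0\notin\mathcal N$ be interior to $\Theta$, and let $0<\sigma^2=E\varepsilon^2<\infty$. Suppose either that $x$ is bounded, or that $f'$ and $f''$ are bounded and $E|x|^3<\infty$.*

*Then (4) covers $g_{\theta_0}(x)$ with probability tending to $1-\delta$, both at each fixed $x$ and at $x=x_{n+1}$. If $\varepsilon$ is normal, then (5) at $x_{n+1}$ covers $Y_{n+1}$ with probability tending to $1-\delta$.*

Given Theorem 2.2, this follows by the method of Hwang and Ding (1997) and classical least squares theory (Jennrich 1969).

## 4. EXAMPLES

**Example 4.1.** Let $\Phi$ be the normal distribution function. Consider the logistic function, the probit $\Phi(t)$, the Gaussian $e^{-t^2}$, softplus $\log(1+e^t)$, SiLU $t/(1+e^{-t})$, and GELU $t\Phi(t)$.

Each tends to zero at $-\infty$ faster than every power, so none is algebraic. Each also has polynomial growth on $\mathbb R$. An exponential polynomial with such growth has only imaginary exponents, and it cannot tend to zero at $-\infty$ unless it vanishes. All six activations are therefore admissible, as is the transcendental sigmoid $\frac12+\pi^{-1}\arctan t$.

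The behavior at $\pm\infty$ shows that softplus, SiLU and GELU have no nontrivial symmetry. For them, Theorem 2.2 identifies almost every network up to permutations alone.

**Example 4.2.** Admissibility cannot be dropped. For $f(t)=t^2$ or $f(t)=e^t$, every neuron has a continuum of symmetries, and (b) fails at every $\theta$.

**Example 4.3.** The set $\mathcal N$ may have to contain irreducible parameters. Let $f(-\infty)=0$ and

$$f'(t)=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}e^{it\xi}\cos^2\xi\,d\xi=\frac{2\sin(\pi t/2)}{\pi t(4-t^2)}.$$

Then $f$ is admissible and satisfies (2). However,

$$(t+4)f'(t+2)+(t-2)f'(t)=0,$$

so (b) fails for the irreducible network $f(x)+f(x+2)$.

Part (a) has exceptions too. Softplus satisfies $f(t)-f(-t)=t$, so $f(z_1)+f(z_2)-f(z_1+z_2)$ is unchanged when all three inputs change sign.

The theorems make no claim about hidden layers of width one, algebraic sigmoids such as $t/\sqrt{1+t^2}$, or the sine activation. The coverage in Theorem 3.1 is pointwise in $\theta_0$. For tanh, the results cited in Section 1 describe the exceptional set exactly, which ours do not.

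## APPENDIX: PROOFS

Throughout, $f$ is admissible. Functions of $x$ are viewed in the fraction field of the complex-valued real-analytic functions on $\mathbb R^d$.

We use three facts about fields of characteristic zero (Bourbaki 1990, chap. V). The first and third concern fields $E,F$ that are linearly disjoint over a common subfield $E_0$.

- **(F1)** If $E_0\subset E_1\subset E$, then $E$ and $E_1F$ are linearly disjoint over $E_1$.
- **(F2)** A tensor product of two fields over a common subfield is nonzero and has no nonzero nilpotents.
- **(F3)** If $E_0$ is algebraically closed in $F$, then $E$ is algebraically closed in $EF$.

### A.1 Types of Activation

Let $V$ be the $\mathbb C(t)$-span of $1,f,f',f''$. A *functional* means a $\mathbb C(t)$-linear map $V\to\mathbb C(t)$. Fix a functional $\pi_0$ with $\pi_0(1)=1$, and let $q$ be a common polynomial denominator of $\pi_0f,\pi_0f',\pi_0f''$. Write $O_\rho$ for the ring of rational functions with no pole at $\rho$.

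**Type I.** There is a nonreal $\rho_0$ with $f''\notin O_{\rho_0}+O_{\rho_0}f+O_{\rho_0}f'$.

Differentiation shows that then $f'\notin O_{\rho_0}+O_{\rho_0}f$. By conjugation, both statements also hold at $\bar\rho_0$. For $\rho\in\{\rho_0,\bar\rho_0\}$ and $m\in\{1,2\}$, there is a functional $\pi$ such that

$$\pi f^{(m)},\dots,\pi f,\pi1\ \text{ are polynomials, and exactly the first is nonzero at }\rho.\tag{A.1}$$

To see this, note that $1,f,\dots,f^{(m-1)}$ generate a free module over the principal ideal domain $O_\rho$, and this module omits $f^{(m)}$. Hence some functional maps the module into $O_\rho$ and maps $f^{(m)}$ outside $O_\rho$. Clearing denominators gives (A.1).

**Type II.** No such $\rho_0$ exists.

Near every nonreal point, $f$ then satisfies a nonsingular linear differential equation with rational coefficients. It therefore continues along every path in either half-plane, and so it is entire. There are two subtypes.

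*Type IIa.* The functions $1,f,f'$ are independent over $\mathbb C(t)$, and

$$f''=r_1f'+r_0f+r_2,\qquad r_j\in\mathbb C(t).$$

Here $r_0$ and $r_1$ are not both constant. Otherwise $r_2$ would be entire, hence a polynomial, and $f$ would be an exponential polynomial. Moreover,

$$f'\notin\mathbb C(t,f).\tag{A.2}$$

For suppose $f'=R(t,f)$. Since $f$ is not algebraic, $R_t+R_yR=r_1R+r_0y+r_2$ holds in independent variables $t,y$. A pole of $R$ in $y$ of order $e\ge1$ gives $R_yR$ a pole of order $2e+1$, which no other term can cancel. If $R$ is a polynomial in $y$ of degree $e\ge2$, the term of degree $2e-1$ cannot cancel. So $R$ is affine in $y$, contrary to independence.

*Type IIb.* We have $f'=rf+s$ with $r,s\in\mathbb C(t)$.

As before, $r$ is nonconstant. Also $r$ does not vanish at infinity, since otherwise Gronwall's inequality along rays would give the entire function $f$ polynomial growth. Thus $r$ has a zero in $\mathbb C$, and $r'+r^2\sim r^2$ at infinity.

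Let $\Pi$ be the finite set consisting of the zeros of $q$ and, in Type I, the points $\rho_0,\bar\rho_0$.

### A.2 Generic Weights

Let $E$ be a field generated over $\mathbb C$ by finitely many analytic functions, and let $u\in E$ be real valued, analytic and nonconstant. Call $u$ *free over $E$* if $E$ and $\mathbb C(u,f(u),f'(u),f''(u))$ are linearly disjoint over $\mathbb C(u)$. Equivalently, whenever $\varphi_1,\dots,\varphi_m\in\mathbb C[t,f,f',f'']$ are linearly independent over $\mathbb C(t)$, the $\varphi_j(u)$ are linearly independent over $E$.

**Lemma A.1.** *If $v\in E$ is real valued, analytic and nonconstant, then $\lambda v+b$ is free over $E$ for almost every $(\lambda,b)\in\mathbb R^2$.*

*Proof.* Choose a countable $\mathbb C(t)$-basis of $\mathbb C(t)[f,f',f'']$ consisting of monomials. After clearing denominators, there are countably many assertions to prove, each of the following form. For distinct basis elements $\varphi_1,\dots,\varphi_m$ and a finite-dimensional space $W$ of analytic functions,

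$$\sum_j a_j\varphi_j(\lambda v+b)=0,\qquad a=(a_j)\in W^m,\tag{A.3}$$

forces $a=0$. Failure means that all the relevant determinants of point evaluations vanish. These are analytic in $(\lambda,b)$, so it suffices to find one pair for which the assertion holds.

Choose $x_0$ with $\nabla v(x_0)\ne0$, and analytic coordinates $(t,y)$ centered there with $t=v-v(x_0)$. Put $b=-\lambda v(x_0)$, and suppose (A.3) has a nonzero solution $a^\lambda$ for every $\lambda\ge1$. Then

$$\sum_j a_j^\lambda(t/\lambda,y/\lambda)\varphi_j(t)=0.$$

For some $M$, the Taylor polynomial of degree $M$ at $x_0$ determines an element of $W$. Normalize $a^\lambda$ so that the degree-$M$ Taylor polynomial of $a^\lambda(\cdot/\lambda)$ has coefficient norm one. Then $a^\lambda=O(\lambda^M)$ in $W^m$, so the rescaled Taylor remainder is $O(1/\lambda)$ on compact sets.

Letting $\lambda\to\infty$ along a subsequence gives $\sum_jp_j(t,y)\varphi_j(t)=0$, with polynomials $p_j$ that are not all zero. Fixing a suitable $y$ contradicts the independence of the $\varphi_j$. ∎

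Let $E_{\ell i}$ be the field generated by the coordinates of $x$ and by $f(z),f'(z),f''(z)$, where $z$ runs over the inputs of all neurons in layers $1,\dots,\ell$ other than $(\ell,i)$. Call $\theta$ *generic* if the following hold.

- **(G1)** All weights other than biases are nonzero.
- **(G2)** Each $z_{\ell i}$ is nonconstant and free over $E_{\ell i}$.
- **(G3)** For $i\ne j$ and $\rho,\rho'\in\Pi$, the forms $z_{\ell i}-\rho$ and $z_{\ell j}-\rho'$ are not proportional as affine forms in the outputs of layer $\ell-1$.

Since $f$ is not algebraic, (G2) makes the outputs of each layer algebraically independent over the field of the lower layers. In particular, every nontrivial linear combination of them is nonconstant.

Almost every $\theta$ is generic. This is clear for (G1) and (G3). Condition (G2) is Borel, since it consists of countably many conditions on ranks. The field $E_{\ell i}$ does not depend on the incoming weights of neuron $(\ell,i)$, so Lemma A.1 and Fubini's theorem apply layer by layer.

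Write $u_i=z_{Li}$. Each $u_i$ is itself a network with $L-1$ hidden layers, and it is generic if $\theta$ is.

### A.3 Relations in the Last Hidden Layer

Fix a generic $\theta$. Let $h_1,\dots,h_k$ be the outputs of layer $L-1$. We define a field $K$, a ring $B$ and a space $N\subset B$.

If $L=1$, put $K=\mathbb C$ and $B=\mathbb C[x]$, and let $N$ be the affine functions.

If $L\ge2$, write $h_j=f(z_j)$. Let $K$ be generated by $x$ and by $f,f',f''$ at the neurons of layers at most $L-2$. Adjoin $f,f',f''$ at $z_1$ to obtain $K_1$, and adjoin them at $z_2,\dots,z_k$ instead to obtain $K_2$. Let $B$ be the ring generated by $K_1$ and $K_2$. By (G2) and (F1), $B\cong K_1\otimes_KK_2$. Put

$$N=K+\sum_j\{Kf(z_j)+Kf'(z_j)+Kf''(z_j)\}.$$

In both cases $N$ contains each $u_i$ and its parameter derivatives of orders one and two.

**Lemma A.2.** *Let $u=u_i$, $P\in N$ and $\rho\in\mathbb C$, and put $I_\rho=(u-\rho)B$.*

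*(a) The ring $B/I_\rho$ is nonzero and has no nonzero nilpotents. If $\rho\in\Pi$ and $j\ne i$, then $q(u_j)$ is not a zero divisor in it.*

*(b) If $P\in I_\rho\cap I_{\rho'}$ with $\rho\ne\rho'$, then $P=0$.*

*(c) In Type II, $P\in I_\rho$ implies $P=\mu(u-\rho)$ with $\mu\in K$.*

*(d) In Type II, $P^2\in K$ implies $P\in K$.*

*Proof.* For $L=1$, the quotient $B/I_\rho$ is a polynomial ring and $P$ is affine, so all four statements follow directly, using (G3) in (a).

Let $L\ge2$. Write $u=s_1+s_2$, where $s_1$ is the term in $h_1$. By (G1) and $k\ge2$, both $s_1\in K_1$ and $s_2\in K_2$ are transcendental over $K$. Hence

$$B/I_\rho\cong K_1\otimes_{K(\tau)}K_2,\tag{A.4}$$

where $\tau$ acts as $s_1$ on the first factor and as $\rho-s_2$ on the second. The first assertion of (a) is now (F2). Modulo $I_\rho$ we can eliminate $h_1$. By (G3), each linear factor of $q(u_j)$ then becomes a nonzero element of $K_2$, and so a unit. This proves (a).

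Write $P=p_1+p_2$, where $p_2\in K_2$ and $p_1$ lies in the $K$-span of $1,f(z_1),f'(z_1),f''(z_1)$. If $P\in I_\rho$, then $p_1\otimes1=-1\otimes p_2$ in (A.4). This forces

$$p_1=R(s_1),\qquad p_2=-R(\rho-s_2)$$

for some $R\in K(\tau)$, which is determined by $p_1$. If the same holds at $\rho'$, the rational function $R$ is periodic. It is then constant, and (b) follows.

In Type IIb, $p_1\in K+Kh_1$. In Type IIa, $p_1\in K+Kh_1+Kf'(z_1)$. By (A.2), the functions $f^j$ and $f'f^j$, $j\ge0$, are independent over $\mathbb C(t)$, so freeness gives $f'(z_1)\notin K(h_1)$. In both types, therefore, $p_1=R(s_1)$ forces $R$ to be affine. This proves (c).

Finally, in Type II the field $\mathbb C(t,f,f',f'')$ consists of meromorphic functions on $\mathbb C$, so $\mathbb C(t)$ is algebraically closed in it. Applying (F3) to $z_1,\dots,z_k$ in turn shows that $K$ is algebraically closed in $K_1K_2$. This proves (d). ∎

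**Lemma A.3.** *Let $P_i,m_i\in N$ and $c_i\in\mathbb C$, and suppose that*

$$c_0+\sum_i e_i=0,\qquad e_i=\alpha_iP_i^2f''(u_i)+m_if'(u_i)+c_if(u_i).\tag{A.5}$$

*(a) If all $P_i$ vanish, then so do all $m_i$ and $c_i$, including $c_0$.*

*(b) In general, $P_i=0$ in Type I, $P_i\in K+Ku_i$ in Type IIa, and $P_i\in\mathbb C$ in Type IIb.*

*Proof.* By (A.5), $e_i\in E_{Li}$. The definition of $e_i$ is therefore a linear relation among $f''(u_i),f'(u_i),f(u_i),1$ with coefficients in $E_{Li}$. By freeness, it stays true when any functional is applied to these four functions. Using $\pi_0$ gives

$$e_i=\alpha_iP_i^2(\pi_0f'')(u_i)+m_i(\pi_0f')(u_i)+c_i(\pi_0f)(u_i).\tag{A.6}$$

In particular, $q(u_i)e_i\in B$. Now fix $i$ and drop it from the notation. For (a) it suffices to show $m=0$, because $1$ and the $f(u_j)$ are linearly independent.

*Type I.* Put $Q=\prod_{j\ne i}q(u_j)$. By (A.5), $Qe\in B$. Multiply the definition of $e$ by $Q$ and apply the second-order functional in (A.1). This gives $QP^2\in I_\rho$ for $\rho=\rho_0$ and $\rho=\bar\rho_0$. Lemma A.2(a,b) yields $P=0$. The first-order functional in (A.1) then gives $Qm\in I_\rho$ at both points, and so $m=0$.

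*Type IIa.* Comparing coefficients of $f'(u)$ and $f(u)$ gives

$$\alpha P^2r_1(u)=-m,\qquad\alpha P^2r_0(u)=-c.$$

This proves (a). If $r_0$ or $r_1$ has a finite pole $\rho$, clearing denominators shows that $P^2\in I_\rho$. Lemma A.2(a,c) then gives $P\in K+Ku$.

Otherwise both are polynomials, and at least one is nonconstant. If $r_0$ is nonconstant, then $c$ lies in a proper ideal $I_\rho$, so $c=0$ and $P=0$. If $r_1$ is nonconstant, write $r_1=(t-\rho)r_3$. Lemma A.2(c) gives $m=\mu(u-\rho)$, so

$$\alpha P^2r_3(u)=-\mu\in K.$$

If $r_3$ is nonconstant, then $\mu$ lies in a proper ideal, so $\mu=0$ and $P=0$. If $r_3$ is constant, then $P\in K$ by Lemma A.2(d).

*Type IIb.* The coefficient of $f(u)$ gives

$$\alpha P^2(r'+r^2)(u)+m\,r(u)+c=0.$$

Here $P$ and $m$ are affine over $K$ in the algebraically independent variables $u,h_2,\dots,h_k$. The terms of degrees two and one in $h_2,\dots,h_k$ show that $P,m\in K+Ku$. Comparing degrees at $u=\infty$ then gives $P\in K$.

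Let $\rho$ be a zero of $r$. If it is simple, setting $u=\rho$ gives $\alpha P^2r'(\rho)=-c$, so $P\in\mathbb C$. If it is multiple, then $c=0$, and the lowest-order term at $\rho$ gives $P=0$. Finally, when $P=0$, setting $u=\rho$ gives $c=0$ and hence $m=0$. ∎

### A.4 Proof of Theorem 2.2

We first prove (b) at every generic $\theta$. Suppose that a directional derivative $D$ in the parameters satisfies

$$0=Dg=D\alpha_0+\sum_i\{(D\alpha_i)f(u_i)+\alpha_i(Du_i)f'(u_i)\}.$$

Lemma A.3(a) gives $D\alpha=0$ and $Du_i=0$ for all $i$. Induction on depth, starting from affine functions, gives $D=0$. Condition D turns this linear independence into positive definiteness of $\Sigma(\theta)$.

Part (a) needs two more lemmas.

**Lemma A.4.** *If an analytic vector field $D$ on an open subset of $\mathbb R^p$ satisfies $D^2g\equiv0$, then $Du_i\equiv0$ for every $i$.*

*Proof.* At a generic point, $D^2g=0$ is relation (A.5) with

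$$P_i=Du_i,\qquad m_i=\alpha_iD^2u_i+2(D\alpha_i)Du_i,\qquad c_i=D^2\alpha_i.$$

Generic points are dense, so Lemma A.3(b) settles Type I.

In Type II we first show that $Du_i=\mu u_i+\nu$ at generic points, with $\mu,\nu$ independent of $x$. Only Type IIa with $L\ge2$ needs an argument. There Lemma A.3(b) gives $\mu,\nu\in K$. Writing $u_i=\beta_0+\sum_j\beta_jh_j$, we have

$$Du_i=D\beta_0+\sum_j(D\beta_j)h_j+\sum_j\beta_j(Dz_j)f'(z_j).$$

The functions $1,h_j,f'(z_j)$ are independent over $K$. Hence $\mu\beta_j=D\beta_j$ and $\nu+\mu\beta_0=D\beta_0$, as required.

Work near a generic point, where $u_i$ is nonconstant. By continuity, $Du_i=\mu u_i+\nu$ holds throughout this neighborhood. Evaluation at two inputs shows that $\mu$ and $\nu$ are real-valued analytic functions of $\theta$. Thus $P_i$ and $m_i$ are affine in $u_i$.

By (A.6), at generic points $e_i$ is a rational function of $u_i$ whose degree at infinity is at most some $M$ depending only on $f$. By its definition, $e_i$ is also an entire function of $u_i$. So $e_i=D^2\{\alpha_if(u_i)\}$ is a polynomial in $u_i$ of degree at most $M$. This too extends to the neighborhood by continuity.

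Along the integral curve of $D$ through the generic point, $u_i(\tau)=\lambda(\tau)u_i(0)+b(\tau)$ with $\lambda>0$. Put $F=f^{(M+1)}$, a transcendental entire function. The preceding paragraph shows that

$$\alpha_i(\tau)\lambda(\tau)^{M+1}F(\lambda(\tau)t+b(\tau))$$

is affine in $\tau$. For small $\tau$, the functions $F(\lambda(\tau)t+b(\tau))$ therefore span a space of dimension at most two.

Let $m_F(R)=\max_{|t|\le R}|F(t)|$. Since $\log m_F$ is convex in $\log R$ with unbounded slope, $m_F(\kappa R)/m_F(R)\to\infty$ for every $\kappa>1$. It follows that functions $F(\lambda t+b)$ with distinct positive $\lambda$ are linearly independent. Hence $\lambda(\tau)$ is constant.

If $b(\tau)$ were nonconstant, differentiating an interval of translates would make $F,F',F''$ linearly dependent. Then $f$ would be an exponential polynomial. Thus $Du_i=0$ at every generic point, and therefore everywhere. ∎

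**Lemma A.5.** *Let $U\subset\mathbb R^p$ be nonempty, open and connected. If $T:U\to\mathbb R^p$ is analytic and $g_{T\theta}=g_\theta$ on $U$, then $T$ is the restriction of an element of $\Gamma$.*

*Proof.* We use induction on $L$. By analyticity we may shrink $U$ freely. Part (b) and the chain rule make $dT$ invertible at generic points, so we may assume that $T$ is a diffeomorphism onto its image. Regard $\tilde\theta=T\theta$ as a second coordinate system on $U$, and mark its neurons by tildes.

Let $\eta_i$ denote the incoming weights and bias of neuron $(L,i)$. Let $\omega$ denote all parameters of the lower layers.

*Step 1: matching the outputs of the last hidden layer.* The vector field $D=\partial/\partial\tilde\alpha_j$ satisfies $D^2g=0$. By Lemma A.4,

$$f(\tilde u_j)=Dg=c_{j0}+\sum_ic_{ji}f(u_i),\tag{A.7}$$

where the $c_{ji}=\partial\alpha_i/\partial\tilde\alpha_j$ are analytic. The matrix $(c_{ji})_{i,j\ge1}$ is invertible where $\tilde\theta$ is generic. After relabeling and shrinking, we may assume that $U$ is a box in the tilde coordinates, that each $c_{ji}$ vanishes everywhere or nowhere, and that $c_{jj}\ne0$.

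Differentiate (A.7) along any tilde coordinate field $D$ outside $(\tilde\eta_j,\tilde\omega)$. The left side gives zero, so Lemma A.3(a) yields

$$Dc_{j0}=0,\qquad Dc_{ji}=0,\qquad c_{ji}Du_i=0.$$

If $c_{ji}\ne0$, part (b) applied to the network $u_i$ shows that $(\eta_i,\omega)$ depends only on $(\tilde\eta_j,\tilde\omega)$. Since $dT$ is invertible, counting dimensions allows only one such $i$, namely $i=j$.

There are at least two choices of $j$, so $\omega$ depends only on $\tilde\omega$. For fixed $\tilde\omega$, the map $\tilde\eta_j\mapsto\eta_j$ is then a local diffeomorphism.

*Step 2: matching their inputs.* Fix $j$ and drop it from the notation. For almost every $\tilde\omega$, the outputs $h=(h_1,\dots,h_k)$ of layer $L-1$ are algebraically independent, and so are the outputs $\tilde h$. Fix such a value. Let $H$ and $\tilde H$ be the real spans of $(1,h)$ and $(1,\tilde h)$.

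Step 1 gives a local diffeomorphism $\tilde u\mapsto u$ between open subsets of these fixed spaces, with

$$f(\tilde u)=cf(u)+e,\qquad c\ne0.\tag{A.8}$$

Here $c$ and $e$ may depend on $\tilde u\in\tilde H$, but not on $x$. Differentiating in the direction $y\in\tilde H$ gives

$$y f'(\tilde u)=cf'(u)\partial_yu+f(u)\partial_yc+\partial_ye,\qquad\partial_yu\in H.\tag{A.9}$$

By Lemma A.1, almost every $u$ is free over $\mathbb C(h,\tilde h)$. We claim that $\tilde u$ is a polynomial in $u$ for almost every $u$.

Suppose first that $1,f,f'$ are independent over $\mathbb C(t)$. Subtract from (A.9) the same identity for the constant direction $1$, multiplied by $y$. Freeness gives

$$\partial_yc=y\,\partial_1c,\qquad\partial_ye=y\,\partial_1e.$$

Taking $y$ nonconstant shows that $\partial_1c=\partial_1e=0$. Hence $c$ and $e$ are constant.

Near an input where $f'(\tilde u)\ne0$, relation (A.8) now reads $\tilde u=\psi(u)$, with one analytic $\psi$ serving all nearby elements of $H$. Differentiate $\psi(\lambda u+b)$ at $(\lambda,b)=(1,0)$. This shows that $u^a\psi^{(m)}(u)$ is the restriction of an element of $\tilde H$ for $0\le a\le m$. Taking $m=\dim\tilde H$ forces $\psi^{(m)}=0$. The claim follows by analytic continuation.

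Suppose instead that $f'=rf+s$. The rational functions $r,s$ are unique, hence real, and they are not both zero. Substitute this equation and (A.8) in (A.9), and compare coefficients of $f(u)$ and $1$:

$$cy\,r(\tilde u)=c\,r(u)\partial_yu+\partial_yc,\tag{A.10}$$

$$y\{e\,r(\tilde u)+s(\tilde u)\}=c\,s(u)\partial_yu+\partial_ye.$$

Thus $yr(\tilde u)$ and $ys(\tilde u)$ lie in $\Lambda=\mathbb C(u)[h]$ for every $y\in\tilde H$. Taking ratios gives $\tilde H\subset\mathbb C(h)$. Note that $\Lambda$ is a polynomial ring in $k-1$ variables over $\mathbb C(u)$. Consider the poles of the three functions $r(t)$, $tr(t)$ and $s(t)$ on the Riemann sphere.

- *There are two distinct poles $\rho_1,\rho_2$.* The function $\tilde u$ cannot take either value along a prime divisor of $\Lambda$. So $(\tilde u-\rho_1)/(\tilde u-\rho_2)$ is a unit of $\Lambda$, where this expression means $\tilde u-\rho_1$ if $\rho_2=\infty$. Hence $\tilde u=\psi(u)$ with $\psi$ rational. A finite pole $\rho$ of $\psi$ would make $u-\rho$ divide a fixed common denominator of $\tilde H$ in $\mathbb C[h]$. If $L=1$, that denominator is $1$. If $L\ge2$, then $k\ge2$, and almost every $u$ is nonparallel to its finitely many linear factors. So $\psi$ is a polynomial.

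- *There is at most one pole in all.* Nonreal poles come in conjugate pairs, so there are none, and $f$ has Type IIb. Then $tr(t)$ has a pole at infinity, so $r$ is a polynomial, of degree $m\ge1$. By (A.10) with $y=\tilde u$, the function $\tilde u\,r(\tilde u)$ is a polynomial in $h$ of degree at most $m+1$. Hence $\tilde u$ is a polynomial of degree one in $h$. Comparing top-degree terms in (A.10) shows that its linear part is proportional to that of $u$.

This proves the claim. Interchanging the two networks shows that $u$ is also a polynomial in $\tilde u$. Therefore $\tilde u=au+b$, and by (A.8), $t\mapsto at+b$ is a symmetry of $f$.

*Step 3: induction.* There are only countably many symmetries. So one choice of them, one for each $j$, works on a subset of $U$ of positive measure, and hence on all of $U$ by analyticity. Composing $T$ with an element of $\Gamma$, we may assume $\tilde u_j=u_j$ for all $j$. Linear independence then gives $\tilde\alpha=\alpha$. This finishes the case $L=1$.

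If $L\ge2$, the analytic map $(\tilde\eta_1,\tilde\omega)\mapsto(\eta_1,\omega)$ preserves the network $u_1$. By induction it is a composition of operations (i) and (ii) in the lower layers. Perform these operations in the full tilde network. They leave every function $\tilde u_j$ unchanged and make $\tilde\omega=\omega$. Since $1,h_1,\dots,h_k$ are independent at generic points, $\tilde\eta_j=\eta_j$ for all $j$. ∎

We can now prove (a). The set

$$Z=\{(\theta,\tilde\theta):g_\theta=g_{\tilde\theta}\}$$

is the zero set of the real-analytic function $\int_{[0,1]^d}(g_\theta-g_{\tilde\theta})^2dx$. Such a zero set is a countable union of analytic submanifolds (Bierstone and Milman 1988). Project each submanifold onto the $\theta$ coordinate.

Let $\mathcal N$ consist of all critical values of these projections, together with all nongeneric parameters. By Sard's theorem, $\mathcal N$ is null.

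Suppose that $\theta\notin\mathcal N$ and $g_{\tilde\theta}(x)=g_\theta(x)$ almost surely. Condition D gives $(\theta,\tilde\theta)\in Z$. The projection of a submanifold containing this pair is a submersion there. It therefore has an analytic local section. This gives a map $T$ on a ball about $\theta$ that preserves the network function and satisfies $T\theta=\tilde\theta$. By Lemma A.5, $\tilde\theta\in\Gamma\theta$. ∎

### A.5 Proof of Theorem 3.1

Under either set of assumptions, uniformly on $\Theta$, both $g$ and $\nabla g$ are $O(1+|x|)$ and $\nabla^2g=O(1+|x|^2)$ on the support of $x$. The uniform law of large numbers therefore applies to the squared residual, to its Hessian, and to $\nabla g\nabla g^\top$.

Consequently $\hat\sigma^2\to\sigma^2$ almost surely, and $\hat\theta$ approaches the compact set

$$\{\theta\in\Theta:g_\theta=g_{\theta_0}\}.$$

By Theorem 2.2(a), this set is $\Theta\cap\Gamma\theta_0$. The parameter derivatives are independent at each of its points, so these points are isolated and the set is finite.

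Apply to $\hat\theta$ an element of $\Gamma$ that takes the nearest of these points to $\theta_0$, using one fixed element for each point. The result $\theta_n^*$ converges to $\theta_0$ and gives the same fitted function. It also gives the same $S_n$, since $S_n$ is invariant under invertible affine reparametrization.

Eventually $\theta_n^*$ is an interior minimizer. Expanding the normal equations gives

$$\sqrt n(\theta_n^*-\theta_0)=\Sigma(\theta_0)^{-1}n^{-1/2}\sum_{i=1}^n\varepsilon_i\nabla g_{\theta_0}(x_i)+o_p(1).$$

Moreover,

$$nS_n(x)\to\nabla g_{\theta_0}(x)^\top\Sigma(\theta_0)^{-1}\nabla g_{\theta_0}(x),$$

and this limit is positive because $\partial g/\partial\alpha_0=1$. The central limit theorem and the delta method prove the assertion about (4) at each fixed $x$. Bounded convergence proves it at the independent input $x_{n+1}$.

Finally, $Y_{n+1}-g_{\hat\theta}(x_{n+1})=\varepsilon_{n+1}+o_p(1)$ and $S_n(x_{n+1})=o_p(1)$. This proves the assertion about (5). ∎
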